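\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Walk Counts Determine the Regularity and Rollout Complexity of Global-Local Message-Passing Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Detering, Grell and Meyer-Brandis bounded the parameter Lipschitz constants of a message-passing policy with a global head and $n$ local heads, and deduced a finite-time guarantee for projected REINFORCE. We replace their estimates by bounds that are optimal on every individual graph. Once the weight bound exceeds a fixed threshold, the size of the score, its variance and the smoothness of the objective are given, up to universal factors, by norms of a vector of weighted walk counts.

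One such quantity $\Lambda$ also determines the cost of training. On every graph, projected REINFORCE needs $\Theta((1-\gamma)^{-7}\Lambda^2\eps^{-4})$ rollouts to reach an $\eps$-stationary point, in the worst case over decision processes and rectangular parameter sets. The lower bound holds for all deterministic step sizes and batch sizes. A variance-reduced variant needs only $O((1-\gamma)^{-9/2}\Lambda^{3/2}\eps^{-3})$ rollouts, and no method avoids a factor $\Lambda$.

On graphs of bounded degree, the earlier guarantee of order $n^6$ becomes the exact order $n^4$ for sum readout and $n^2$ for mean readout. For $K$ layers with mean aggregation on a star, $n^{2K+6}$ becomes $n^4$.
\end{abstract}

\tableofcontents

\section{Introduction}

Interventions in financial, transport and communication networks often have two parts: a decision for the whole system, such as a budget, and a decision for each node, such as its share of that budget. Message-passing neural networks (MPNNs) can represent such policies with a number of parameters that does not grow with the network. The effort needed to train them may still grow, because a change of the shared parameters acts on all nodes at once and is amplified along the edges. It is therefore natural to ask which property of the graph governs this effort.

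Detering, Grell and Meyer-Brandis~\cite{DGM} introduced a global-local policy of this kind and bounded its regularity through the number of nodes $n$, the width $d$, the depth $K$ and the operator norm of the aggregation step. For fixed architecture and aggregation norm, their finite-time theorem requires of order $n^6(1-\gamma)^{-8}\eps^{-4}$ rollouts, where $\gamma$ is the discount factor and $\eps$ the accuracy. They point out that their encoder estimates are not sharp. Their lower bound concerns a graph with a single node, so it leaves the influence of the graph open.

In this paper we determine that influence. The relevant quantity is the weighted number of walks of length $K$ that start at each node. The operator norm can overstate it by a power of $n$ whose exponent grows linearly with the depth.

Parameter Lipschitz bounds for feedforward networks are given in~\cite{HKT}, and Hessian bounds in~\cite{Banerjee}. The latter already avoid the additional exponential factor in the depth that appears in~\cite{DGM}. For graph networks, parameter perturbations have been controlled through the maximal degree~\cite{Liao} and through spectral norms~\cite{Ju}. Our node-by-node propagation with powers of an adjacency matrix follows the literature on over-squashing~\cite{Topping,DiGiovanni}, where it bounds derivatives with respect to the input. Bounding the smoothness of the objective through moments of the score is an idea of~\cite{Papini,Yuan}. Those works assume the moment bounds, whereas we compute them for the architecture.

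Our upper complexity bounds combine these constants with known arguments for projected stochastic gradients~\cite{GLZ,Wang} and with the Hessian-aided estimator of~\cite{Shen}. The exponents of $\eps$ in them are the usual ones. On the side of lower bounds, Drori and Shamir~\cite{DS} treat stochastic gradient descent with adversarial noise. Paczolay et al.~\cite{Paczolay} prove $\eps^{-4}$ and $\eps^{-3}$ bounds in a black-box model of policy optimization, and note that these do not apply directly to Markov decision processes (MDPs). Our hard instances are MDPs on a prescribed graph, run with the actual policy and gradient estimator. One of them uses the observation of Duchi and Ruan~\cite{DR} that noise pushes projected iterates off an active constraint.

We obtain the following results.
\begin{itemize}
\item We bound the derivatives of the encoder, the logarithmic policy and the objective by walk counts, and prove corresponding lower bounds on every weighted directed graph (Theorems~\ref{th:encoder}--\ref{th:lower}).
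\item Under the original hypotheses of~\cite{DGM}, we improve their encoder and score bounds to the optimal order in $n$, $d$ and $K$, for every value but one of their growth parameter $q$ (Theorem~\ref{th:spectral}).
\item We determine the worst-case rollout complexity of projected REINFORCE on every graph, jointly in the topology, width, depth, discount factor and accuracy. We also give a faster variant and a lower bound for arbitrary methods (Theorems~\ref{th:upper} and~\ref{th:complexity}).
\end{itemize}

Section~\ref{sec:model} recalls the model. Section~\ref{sec:results} states the results, and Section~\ref{sec:examples} evaluates them on several topologies. All proofs are in the appendix.

\section{Decision Process and Policy Architecture}\label{sec:model}

We use the model of~\cite{DGM}. A state $s=(X,E)$ consists of node features $X\in\R^{n\times d_0}$ and a nonnegative weighted adjacency matrix $E$ with zero diagonal. We write $\mathcal E$ for the set of adjacency matrices that can occur. An action $a=(a_0,a_1,\dots,a_n)$ consists of a global decision $a_0$ and local decisions $a_i$, all from finite sets. The local decisions available at a node may depend on the state, and they always include a dummy decision. A map $\eta$ with values in $\{0,1\}$ acts as a switch: if $\eta(a_0)=0$, every node takes the dummy decision.

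The initial state is fixed and the transition kernel is arbitrary. The rewards $R_t=r(S_t,A_t,S_{t+1})$ satisfy $|R_t|\le R$. We put
\[
J(\theta):=\E^{\pi_\theta}\sum_{t\ge0}\gamma^tR_t,\qquad H:=\frac1{1-\gamma}.
\]

For sum aggregation, let $M_+:=E^\top$ and $M_-:=E$. For mean aggregation, divide each nonzero row of these two matrices by its number of nonzero entries. In both cases put $M_0:=I_n$ and
\[
M:=M_0+M_++M_-.
\]

\begin{definition}[Encoder and heads]
Let $x_i^{(0)}:=X_i$. For $k=1,\dots,K$ let
\[
v_i^{(k)}:=\Bigl(\sum_j(M_\circ)_{ij}x_j^{(k-1)}\Bigr)_{\circ\in\{0,+,-\}},\qquad
z_i^{(k)}:=W^{(k)}v_i^{(k)}+b^{(k)},\qquad x_i^{(k)}:=\sigma(z_i^{(k)})\in\R^{d_k},
\]
where $W^{(k)}=[W^{(k)}_0\ W^{(k)}_+\ W^{(k)}_-]$ and $\sigma$ acts entrywise. The local logits are $y^i:=W^Nx_i^{(K)}+b^N$ for $1\le i\le n$. The global logits are $y^0:=W^G\bar x+b^G$, where the readout $\bar x$ is the sum or the mean of the $x_i^{(K)}$. Let $\pi^i$ be the softmax of $y^i$ over the available decisions. The policy and its score are
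\[
\pi_\theta(a\mid s):=\pi^0(a_0)\prod_{i=1}^n\pi^i(a_i)^{\eta(a_0)},\qquad g_{(s,a)}(\theta):=\nabla_\theta\log\pi_\theta(a\mid s),
\]
where $\theta$ collects all weights and biases.
\end{definition}

Throughout, we set
\[
p:=1\ \text{ for sum readout},\qquad p:=2\ \text{ for mean readout}.
\]
Norms without an index are Euclidean norms or the operator norms they induce. Powers and inequalities of vectors are understood entrywise.

\section{Regularity and Complexity Analysis}\label{sec:results}

We first identify the regularity constants and then their effect on training.

\subsection{Graph Dependent Lipschitz Bounds}\label{sub:lip}

\begin{assumption}[Admissible parameters]\label{as:main}
The activation is twice differentiable, with $\sigma^2\le s_0$, $(\sigma')^2\le s_1$ and $(\sigma'')^2\le s_2$. The features satisfy $X_{ij}^2\le s_0$, and $d_0,\dots,d_K\le d$. A parameter is admissible if every row of $W^G$ and $W^N$ has norm at most $\beta_H$, where $\beta_H\ge1$, and the encoder satisfies the stated one of the following conditions.
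\begin{itemize}
\item[\textup{(B)}] $\norm{W^{(k)}_\circ}\le\beta$ for all $k$ and all $\circ\in\{0,+,-\}$.
\item[\textup{(S)}] $\norm{W^{(k)}}\le\beta$ for all $k$.
\end{itemize}
\end{assumption}

Condition (S) is the one in~\cite[Assumption~1]{DGM}, and it implies (B). The convergence theorems of~\cite{DGM} use the cube on which every parameter lies in $[-W_\Theta,W_\Theta]$, or more generally a rectangle. The cube satisfies (B) with $\beta=dW_\Theta$, and we can take $\beta_H=\sqrt d\,W_\Theta$ if $W_\Theta\ge1$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide factors that depend only on $s_0,s_1,s_2$, unless stated otherwise. For $\sigma=\tanh$ we take $s_0=s_1=s_2=1$, so these factors are universal.

\begin{definition}[Walk vectors]
Let $\rho:=\sqrt{s_1}\,\beta$. For $1\le k\le K$ define
\[
\omega^{(k)}:=\rho^{k-1}M^k\1,\qquad \omega:=\omega^{(K)},\qquad \chi^{(k)}:=(\rho M)^{K-k}\bigl(\omega^{(k)}\bigr)^2 .
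\]
Further, let
\[
\Lambda(E):=\beta_H^2\,d\,\norm{\omega}_p^2,\qquad \Lambda:=\sup_{E\in\mathcal E}\Lambda(E).
\]
\end{definition}

We assume $\Lambda<\infty$. The entry $(M^k\1)_i$ is the total weight of the walks of length $k$ from node $i$ that, at each step, stay in place or cross an edge in either direction.

For a fixed state, let $B_f$ and $L_f$ be the smallest Lipschitz constants of $\theta\mapsto x^{(K)}$ and of its Jacobian on the admissible set. Let $B_g$ and $L_g$ be those of $\log\pi_\theta(a\mid s)$ and of the score, maximized over $a$. Put $V:=\sup_\theta\E_{a\sim\pi_\theta(\cdot\mid s)}\norm{g_{(s,a)}(\theta)}^2$. Finally, let $L_J$ be the smallest Lipschitz constant of $\nabla J$ on the admissible set.

\begin{theorem}[Node-wise bounds for the encoder]\label{th:encoder}
Assume \textup{(B)} with $\rho\ge2$. For every node $i$ and every admissible parameter,
\[
\norm{D_\theta x_i^{(K)}}\lesssim\sqrt d\,\omega_i,\qquad
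\norm{D^2_\theta x_i^{(K)}}\lesssim d\sum_{k=1}^K\chi^{(k)}_i\le2d\,\norm{\omega}_\infty\,\omega_i .
\]
In particular, $B_f\lesssim\sqrt d\,\norm\omega_2$ and $L_f\lesssim d\sum_k\norm{\chi^{(k)}}_2$. If all nonzero entries of $M$ are at least one, then $L_f\lesssim d\,\norm\omega_4^2$.
\end{theorem}

The condition $\rho\ge2$ holds for $\tanh$ on every cube with $dW_\Theta\ge2$. In the default experiments of~\cite{DGM}, this product is $40$. We need a bound at each node because the local decisions are conditionally independent, so that their contributions to the variance of the score add in squares.

\begin{theorem}[Bounds for the score and the objective]\label{th:policy}
Assume \textup{(B)} with $\rho\ge2$. Then
\[
B_g\lesssim\beta_H\sqrt d\,\norm\omega_1,\qquad V\lesssim\Lambda(E),\qquad L_J\lesssim RH^2\Lambda .
\]
For sum readout, also $L_g\lesssim\Lambda(E)$.
\end{theorem}

These bounds do not depend on the sizes of the action sets. The next theorem shows that there is no graph on which they can be improved.

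\begin{theorem}[Lower bounds on every graph]\label{th:lower}
Let $\sigma=\tanh$, $d_0=\dots=d_K=d\ge2$ and $\gamma\ge\frac12$. Assume \textup{(B)} with any $\beta>0$, and fix any adjacency matrix $E$. For each of the following inequalities there are features, action sets and an MDP with $\mathcal E=\{E\}$ for which it holds:
\begin{gather*}
B_f\gtrsim\sqrt d\,\norm\omega_2,\qquad L_f\gtrsim d\max_k\norm{\chi^{(k)}}_2\ge d\,\norm\omega_4^2,\\
B_g\gtrsim\beta_H\sqrt d\,\norm\omega_1,\qquad L_g\gtrsim\Lambda(E),\qquad V\gtrsim\Lambda(E),\qquad L_J\gtrsim RH^2\Lambda(E).
\end{gather*}
If $\beta=dW_\Theta$ and $\beta_H=\sqrt d\,W_\Theta$, all of these except the bound on $L_f$ hold already on the cube.
\end{theorem}

For $\rho\ge2$, the worst-case values of $B_f$, $B_g$, $V$ and $L_J$ are thus known up to universal factors on every graph, as is that of $L_g$ for sum readout. The same is true of $L_f$ on unweighted graphs with sum aggregation. In the remaining cases $L_f$ is determined within a factor of order $K$.

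The method also improves the bounds of~\cite{DGM} under their own hypotheses. Let $A(E)$ be the matrix obtained by stacking $M_0$, $M_+$ and $M_-$, and suppose that $\norm{A(E)}\le\bar a$ on $\mathcal E$. Put
\[
q:=s_1\beta^2\bar a^2,\qquad S_K(q):=\sum_{j=0}^{K-1}q^j,\qquad
\Gamma_K(q):=\begin{cases}q^K,&q>1,\\K^2,&q=1,\\1,&q<1.\end{cases}
\]

\begin{theorem}[Bounds in terms of the aggregation norm]\label{th:spectral}
Assume \textup{(S)}. With factors that may also depend on $q$, $\bar a$ and $\beta_H$,
\begin{gather*}
L_f\lesssim nd\,\Gamma_K(q),\qquad B_g^2\lesssim n^2d\,S_K(q),\qquad L_g\lesssim n^{2/p}d\,S_K(q)+n^{3/2}d\,\Gamma_K(q),\\
V\lesssim n^{2/p}d\,S_K(q),\qquad L_J\lesssim RH^2n^{2/p}d\,\Gamma_K(q).
\end{gather*}
For every positive $q\ne1$, these orders in $n$, $d$, $K$ and $H$ are attained with $\sigma=\tanh$ and sum aggregation, where for $L_g$ we take sum readout.
\end{theorem}

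For comparison, \cite[Theorem~1]{DGM} gives $L_f^2=O(n^2d^2(3q)^K)$ for $\frac13<q<3$. Theorem~\ref{th:spectral} improves this exponentially in $K$ on the whole range, and it shows that $L_f$ stays bounded in $K$ for all $q<1$. The same gain applies to $L_g$. The bound $B_g^2=O(n^3dS_K(q))$ of~\cite[Theorem~4]{DGM} is improved by a factor $n$ for all $q$.

\subsection{Rollout Complexity of Projected REINFORCE}\label{sub:alg}

Let $\Theta$ be a compact convex set of admissible parameters, with tangent cones $T_\Theta(\theta)$ and normal cones $N_\Theta(\theta)$. As in~\cite{DGM}, stationarity is measured by
\[
\Psi(\theta):=\norm{\Pi_{T_\Theta(\theta)}\nabla J(\theta)}^2=\operatorname{dist}\bigl(\nabla J(\theta),N_\Theta(\theta)\bigr)^2 .
\]

We recall \cite[Algorithm~1]{DGM}, whose estimator is due to~\cite{Zhang}. A rollout draws independent times $T\sim\mathrm{Geom}(1-\gamma)$ and $T'\sim\mathrm{Geom}(1-\sqrt\gamma)$ on $\mathbb N_0$, runs $\pi_\theta$ up to time $T+T'$, and returns
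\begin{equation}\label{eq:estimator}
\widehat g:=H\,\widehat Q\;g_{(S_T,A_T)}(\theta),\qquad \widehat Q:=\sum_{t=0}^{T'}\gamma^{t/2}R_{T+t}.
\end{equation}
Then $\E\widehat g=\nabla J(\theta)$ by the policy gradient theorem, and $|\widehat Q|\le2RH$. Projected REINFORCE sets
\begin{equation}\label{eq:update}
\theta_{k+1}:=\Pi_\Theta(\theta_k+\alpha_k\bar g_k),\qquad 0\le k<N,
\end{equation}
where $\bar g_k$ is the average of $m_k$ independent rollouts at $\theta_k$. Its output is $\theta_{\tau+1}$ for an independent random index $\tau$.

We also consider a \emph{variance-reduced variant} in the manner of~\cite{Shen,Wang}. Here a rollout runs up to time $T$ and provides
\begin{equation}\label{eq:hessian}
\widetilde g:=HR_TG_T,\qquad
\widetilde{\mathcal H}:=HR_T\Bigl(G_TG_T^\top+\sum_{u=0}^T\nabla^2_\theta\log\pi_\theta(A_u\mid S_u)\Bigr),
\end{equation}
where $G_t:=\sum_{u\le t}g_{(S_u,A_u)}(\theta)$. Fix $m\in\mathbb N$. If $m$ divides $k$, let $\bar g_k$ be the average of $m^2$ independent copies of $\widetilde g$ at $\theta_k$. Otherwise let $\bar g_k-\bar g_{k-1}$ be the average of $m$ independent copies of $\widetilde{\mathcal H}\,(\theta_k-\theta_{k-1})$, each generated at a uniformly random point of the segment $[\theta_{k-1},\theta_k]$. The update is again~\eqref{eq:update}.

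\begin{theorem}[Finite-time bounds]\label{th:upper}
Assume \textup{(B)} with $\rho\ge2$. Let $\tau$ be uniform on $\{0,\dots,N-1\}$, and let $0<\eps\le RH$. There is $C=C(s_0,s_1,s_2)$ such that the following holds for $L:=CRH^2\Lambda$ and $\alpha_k=1/(2L)$.
\begin{itemize}
\item[\textup{(a)}] Projected REINFORCE with $m_k=m$ satisfies
\[
\E\Psi(\theta_{\tau+1})\lesssim R^2H^3\Lambda\Bigl(\frac1N+\frac Hm\Bigr).
\]
It reaches $\E\Psi(\theta_{\tau+1})\le\eps^2$ with $\lesssim R^4H^7\Lambda^2\eps^{-4}$ rollouts.
\item[\textup{(b)}] The variance-reduced variant satisfies the same bound with $1/m^2$ in place of $H/m$. It reaches $\E\Psi(\theta_{\tau+1})\le\eps^2$ with $\lesssim R^3H^{9/2}\Lambda^{3/2}\eps^{-3}$ rollouts.
\end{itemize}
Under \textup{(S)}, both statements hold with $n^{2/p}d\,\Gamma_K(q)$ in place of $\Lambda$ and with factors as in Theorem~\ref{th:spectral}.
\end{theorem}

Optimal regularity constants do not by themselves give an optimal complexity bound, since other step sizes might do better. The next theorem excludes this. A \emph{problem on $E$} consists of finite action sets, an MDP with $\mathcal E=\{E\}$ and rewards bounded by $R$, a rectangle $\Theta$ of admissible parameters, and a point $\theta_0\in\Theta$. Sides of the rectangle may be single points.

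\begin{theorem}[Complexity lower bounds on every graph]\label{th:complexity}
There is a universal $c>0$ with the following property. Let $\sigma=\tanh$, $d_0=\dots=d_K=d\ge2$ and $\gamma\ge\frac12$. Assume \textup{(B)} with $\beta\ge2$. Fix any adjacency matrix $E$ and any $0<\eps\le cRH$.
\begin{itemize}
\item[\textup{(a)}] Fix $N$, deterministic step sizes $\alpha_k>0$ and batch sizes $m_k$, and a law for $\tau$ with $\Prob(\tau=k)\le2\alpha_k/\sum_{j<N}\alpha_j$. If projected REINFORCE achieves $\E\Psi(\theta_{\tau+1})\le\eps^2$ for every problem on $E$, then
\[
\sum_{k<N}m_k\ge c\,R^4H^7\Lambda(E)^2\eps^{-4}.
\]
\item[\textup{(b)}] Suppose that a method observes $N$ transitions, from states and actions of its choice, and returns $\widehat\theta\in\Theta$ with $\E\Psi(\widehat\theta)\le\eps^2$ for every problem on $E$. Then $N\ge c\,R^2H^2\Lambda(E)\eps^{-2}$.
\end{itemize}
\end{theorem}

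Part (a) matches Theorem~\ref{th:upper}(a) up to a universal factor and places no upper limit on the step sizes. Its condition on $\tau$ covers sampling proportionally to $\alpha_k$. It also covers the weights $\alpha_k-L\alpha_k^2/2$ of~\cite[Theorem~6]{DGM} whenever $\alpha_k\le1/L$.

\section{Applications to Network Topologies}\label{sec:examples}

Fix the architecture, $\gamma$, $R$ and $\eps$ as in Theorem~\ref{th:complexity}. The rollout complexity of projected REINFORCE is then of order $\norm{M^K\1}_p^4$. The guarantee in~\cite[Theorem~6]{DGM} contains the fourth power of their bound on $B_g$, which is of order $n^6\norm{A(E)}^{4K}$. Table~\ref{tab} compares the two on unweighted undirected graphs.

\begin{table}[ht]
\centering
\begin{tabular}{llccc}
\toprule
Graph & Aggregation & Guarantee in~\cite{DGM} & Sum readout & Mean readout\\
\midrule
bounded degree & sum or mean & $n^6$ & $n^4$ & $n^2$\\
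star & mean & $n^{2K+6}$ & $n^4$ & $n^2$\\
star & sum & $n^{2K+6}$ & $n^{4\lfloor K/2\rfloor+4}$ & $n^{2K+2}$\\
complete & sum & $n^{4K+6}$ & $n^{4K+4}$ & $n^{4K+2}$\\
\bottomrule
\end{tabular}
\caption{Growth of the number of rollouts with $n$. The last two columns are exact worst-case orders. Variance reduction achieves $3/4$ of these exponents.}\label{tab}
\end{table}

On the star, $\norm{A(E)}^2$ is of order $n$ for both aggregations. With mean aggregation $M\1=3\cdot\1$, and with sum aggregation the entries follow from $E^2\1=(n-1)\1$. More generally, mean aggregation with edge weights at most $e_{\max}$ gives $\1\le M^K\1\le(1+2e_{\max})^K\1$. The exponent of $n$ is then the same for all degree sequences.

In the systemic-risk model of~\cite{DGM}, clearing can only delete edges. For sum aggregation, $\Lambda(E)$ is monotone in $E$, so $\Lambda$ is its value at the initial liability matrix. It can be computed with $K$ matrix-vector products.

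\begin{remark}[Scope of the lower bounds]
The lower bounds hold for every graph, but they are worst cases over MDPs, and a particular model may be easier. The proof of Theorem~\ref{th:complexity} uses rectangles in which most parameters are fixed, and part (a) also uses one large local action set. We do not claim that theorem for the full cube. For arbitrary methods, a gap between $\Lambda$ and $\Lambda^{3/2}$ remains. We make no claim that Theorem~\ref{th:spectral} is optimal at $q=1$.
\end{remark}

\begin{thebibliography}{99}
\bibitem{Banerjee} A.~Banerjee, P.~Cisneros-Velarde, L.~Zhu and M.~Belkin. Restricted strong convexity of deep learning models with smooth activations. arXiv:2209.15106, 2022.
\bibitem{Burkholder} D.~L.~Burkholder. Sharp inequalities for martingales and stochastic integrals. \emph{Ast\'erisque}, 157--158:75--94, 1988.
\bibitem{DGM} N.~Detering, F.~Grell and T.~Meyer-Brandis. Reinforcement learning for global-local control of dynamic networks with applications to systemic risk. arXiv:2610.29906, 2026.
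\bibitem{DiGiovanni} F.~Di~Giovanni, T.~K.~Rusch, M.~M.~Bronstein, A.~Deac, M.~Lackenby, S.~Mishra and P.~Veli\v{c}kovi\'c. How does over-squashing affect the power of GNNs? \emph{Transactions on Machine Learning Research}, 2024.
\bibitem{DS} Y.~Drori and O.~Shamir. The complexity of finding stationary points with stochastic gradient descent. In \emph{ICML}, 2020.
\bibitem{DR} J.~C.~Duchi and F.~Ruan. Asymptotic optimality in stochastic optimization. \emph{Annals of Statistics}, 49:21--48, 2021.
\bibitem{GLZ} S.~Ghadimi, G.~Lan and H.~Zhang. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. \emph{Mathematical Programming}, 155:267--305, 2016.
\bibitem{HKT} C.~Herrera, F.~Krach and J.~Teichmann. Local Lipschitz bounds of deep neural networks. arXiv:2004.13135, 2020.
\bibitem{Ju} H.~Ju, D.~Li, A.~Sharma and H.~R.~Zhang. Generalization in graph neural networks: Improved PAC-Bayesian bounds on graph diffusion. In \emph{AISTATS}, 2023.
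\bibitem{Liao} R.~Liao, R.~Urtasun and R.~Zemel. A PAC-Bayesian approach to generalization bounds for graph neural networks. In \emph{ICLR}, 2021.
\bibitem{Paczolay} G.~Paczolay, M.~Papini, A.~M.~Metelli, I.~Harmati and M.~Restelli. Sample complexity of variance-reduced policy gradient: Weaker assumptions and lower bounds. arXiv:2610.03165, 2026.
\bibitem{Papini} M.~Papini, M.~Pirotta and M.~Restelli. Smoothing policies and safe policy gradients. \emph{Machine Learning}, 111, 2022.
\bibitem{Shen} Z.~Shen, A.~Ribeiro, H.~Hassani, H.~Qian and C.~Mi. Hessian aided policy gradient. In \emph{ICML}, 2019.
\bibitem{Topping} J.~Topping, F.~Di~Giovanni, B.~P.~Chamberlain, X.~Dong and M.~M.~Bronstein. Understanding over-squashing and bottlenecks on graphs via curvature. In \emph{ICLR}, 2022.
\bibitem{Wang} Z.~Wang, K.~Ji, Y.~Zhou, Y.~Liang and V.~Tarokh. SpiderBoost and momentum: Faster variance reduction algorithms. In \emph{NeurIPS}, 2019.
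\bibitem{Yuan} R.~Yuan, R.~M.~Gower and A.~Lazaric. A general sample complexity analysis of vanilla policy gradient. In \emph{AISTATS}, 2022.
\bibitem{Zhang} K.~Zhang, A.~Koppel, H.~Zhu and T.~Ba\c{s}ar. Global convergence of policy gradient methods to (almost) locally optimal policies. \emph{SIAM Journal on Control and Optimization}, 58:3586--3612, 2020.
\end{thebibliography}

\appendix
\section{Appendix}

We first prove node-wise estimates that cover (B) and (S) together, and transfer them to the policy. We then construct a line of parameters that attains them. The complexity bounds come last.

\subsection{Proofs for Subsection~\ref{sub:lip}}

\subsubsection{Node-wise estimates}

For $u\in\R^n_{\ge0}$ define
\[
\mathcal Mu:=Mu\ \text{ under (B)},\qquad \mathcal Mu:=\bigl(u^2+(M_+u)^2+(M_-u)^2\bigr)^{1/2}\ \text{ under (S)}.
\]
In both cases $\mathcal M$ is positively homogeneous and $\mathcal Mu\ge u$. Suppose that $\norm{x_j}\le u_j$ for all $j$, and let $v_i$ be the message formed from the vectors $x_j$. Since $M_\circ\ge0$, the block $\circ$ of $v_i$ has norm at most $(M_\circ u)_i$. Hence
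\begin{equation}\label{eq:major}
\norm{v_i}\le(\mathcal Mu)_i,\qquad \norm{W^{(k)}v_i}\le\beta(\mathcal Mu)_i .
\end{equation}
Starting from $u^{(0)}=w^{(0)}=0$, define
\begin{equation}\label{eq:rec}
u^{(k)}:=\bigl((\mathcal M\1)^2+(\rho\mathcal Mu^{(k-1)})^2\bigr)^{1/2},\qquad
w^{(k)}:=\rho\mathcal Mw^{(k-1)}+\mathcal Mu^{(k-1)}+(u^{(k)})^2 .
\end{equation}
We write $u:=u^{(K)}$ and $w:=w^{(K)}$. Note that $w\ge u\ge\1$.

\begin{lemma}[Derivatives at a single node]\label{lem:node}
Let $\delta:=s_0d+1$ and $c_\sigma:=\max\{2s_1,\sqrt{s_2}\}$. For all admissible parameters and all $i$ and $k\ge1$,
\[
\norm{Dz_i^{(k)}}\le\sqrt\delta\,u_i^{(k)},\qquad \norm{Dx_i^{(k)}}\le\sqrt{s_1\delta}\,u_i^{(k)},\qquad \norm{D^2x_i^{(k)}}\le c_\sigma\delta\,w_i^{(k)} .
\]
\end{lemma}

\begin{proof}
The last two bounds are trivial for $k=0$, and we use induction. Dots denote derivatives in a fixed unit direction. Let $t$ be the norm of its part in layer $k$, and $t'$ the norm of its part in earlier layers. Omitting the index $k$, we have
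\[
\dot z_i=\dot Wv_i+\dot b+W\dot v_i,\qquad \ddot z_i=2\dot W\dot v_i+W\ddot v_i,\qquad \ddot x_i=\sigma'(z_i)\ddot z_i+\sigma''(z_i)\dot z_i^2 .
\]
By~\eqref{eq:major}, $\norm{v_i}^2+1\le\delta(\mathcal M\1)_i^2$, and
\[
\norm{\dot z_i}\le\sqrt\delta\,\bigl(t\,(\mathcal M\1)_i+t'\rho(\mathcal Mu^{(k-1)})_i\bigr)\le\sqrt\delta\,u_i^{(k)},
\]
because $t^2+t'^2\le1$. This proves the first two bounds. Using~\eqref{eq:major} again, together with $\norm{\dot z_i^2}\le\norm{\dot z_i}^2$, we get
\[
\norm{\ddot x_i}\le2s_1\sqrt\delta\,(\mathcal Mu^{(k-1)})_i+c_\sigma\delta\rho\,(\mathcal Mw^{(k-1)})_i+\sqrt{s_2}\,\delta\,(u_i^{(k)})^2\le c_\sigma\delta\,w_i^{(k)} .
\]
By polarization, the norm of a symmetric bilinear map on a Euclidean space is attained on the diagonal. This gives the third bound.
\end{proof}

The admissible set is convex, so the mean value inequality yields
\begin{equation}\label{eq:enc}
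B_f\lesssim\sqrt d\,\norm u_2,\qquad L_f\lesssim d\,\norm w_2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:encoder}]
Since $M\ge I$ entrywise and $\rho\ge2$, we have $\omega^{(k+1)}\ge2\omega^{(k)}\ge\1$. By~\eqref{eq:rec} and induction, $u^{(k)}\le\sum_{j\le k}\omega^{(j)}\le2\omega^{(k)}$. It follows that $Mu^{(k-1)}\le\omega^{(k)}\le(\omega^{(k)})^2$, and so $w^{(k)}\le\rho Mw^{(k-1)}+5(\omega^{(k)})^2$. Moreover,
\[
\chi^{(k)}\le\norm{\omega^{(k)}}_\infty(\rho M)^{K-k}\omega^{(k)}\le2^{k-K}\norm\omega_\infty\,\omega .
\]
Therefore
\begin{equation}\label{eq:uw}
u\le2\omega,\qquad w\le5\sum_{k=1}^K\chi^{(k)}\le10\norm\omega_\infty\,\omega .
\end{equation}
Lemma~\ref{lem:node} and~\eqref{eq:enc} now give the general bounds. If the nonzero entries of $M$ are at least one, then $M(x^2)\le(Mx)^2$ for $x\ge0$. In that case $\chi^{(k)}\le\chi^{(k+1)}/\rho$, so $\sum_k\chi^{(k)}\le2\omega^2$.
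\end{proof}

\subsubsection{Score function and objective}

\begin{proposition}[Policy estimates]\label{prop:policy}
Assume \textup{(B)} or \textup{(S)}, and put $F:=\beta_H^2d\norm u_p^2$ and $Z:=\beta_Hd\norm w_p$. Then
\[
B_g\lesssim\beta_H\sqrt d\,\norm u_1,\qquad L_g\lesssim F+\beta_Hd\norm w_1,\qquad V\lesssim F .
\]
Let $\bar\Lambda:=\sup_{\mathcal E}(F+Z)$. The estimators in~\eqref{eq:hessian} have means $\nabla J$ and $\nabla^2J$. For every unit vector $\nu$,
\[
\E\norm{\widehat g}^2\lesssim R^2H^4\bar\Lambda,\qquad \E\norm{\widetilde g}^2\lesssim R^2H^3\bar\Lambda,\qquad \E\norm{\widetilde{\mathcal H}\nu}^2\lesssim(RH^2\bar\Lambda)^2 .
\]
In particular, $L_J\lesssim RH^2\bar\Lambda$.
\end{proposition}

\begin{proof}
For $0\le i\le n$, put $f_i:=\max_c\norm{\nabla y^i_c}$ and $h_i:=\max_c\norm{\nabla^2y^i_c}$, where $c$ runs over the decisions. For $i\ge1$, the product rule and Lemma~\ref{lem:node} give
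\[
f_i\le\sqrt\delta+\beta_H\norm{Dx_i^{(K)}}\lesssim\beta_H\sqrt d\,u_i,\qquad
h_i\le2\norm{Dx_i^{(K)}}+\beta_H\norm{D^2x_i^{(K)}}\lesssim\beta_Hd\,w_i .
\]
In the same way, $f_0$ and $h_0$ are bounded by the sum or the mean of these expressions, according to the readout. Thus
\begin{equation}\label{eq:logits}
\sum_if_i^2\lesssim F,\qquad \sum_ih_i^2\lesssim Z^2,\qquad \sum_if_i\lesssim\beta_H\sqrt d\,\norm u_1,\qquad \sum_ih_i\lesssim\beta_Hd\,\norm w_1 .
\end{equation}

Let $\eta_0:=1$ and $\eta_i:=\eta(a_0)$ for $i\ge1$. Differentiating the softmax gives
\[
g_{(s,a)}=\sum_i\eta_ig^i,\qquad \nabla^2\log\pi_\theta(a\mid s)=\sum_i\eta_i(N^i-C^i),
\]
where, with $c\sim\pi^i$,
\[
g^i:=\nabla y^i_{a_i}-\E\nabla y^i_c,\qquad N^i:=\nabla^2y^i_{a_i}-\E\nabla^2y^i_c,\qquad C^i:=\operatorname{Cov}(\nabla y^i_c).
\]
These satisfy $\norm{g^i}\le2f_i$, $\norm{N^i}\le2h_i$ and $\norm{C^i}\le f_i^2$. The bounds on $B_g$ and $L_g$ follow from~\eqref{eq:logits}.

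Along a trajectory, reveal at each time first the state and then $a_0,\dots,a_n$. In this order the terms $\eta_ig^i$ are martingale differences, and so are the terms $\eta_iN^i\nu$. Orthogonality gives $V\lesssim F$ and $\E\norm{G_t}^2\lesssim(t+1)\bar\Lambda$. It also shows that the sum of the terms $\eta_iN^i\nu$ up to time $t$ has second moment $\lesssim(t+1)\bar\Lambda^2$. Burkholder's inequality~\cite{Burkholder} states that a Hilbert-space martingale with increments $\Delta_j$ satisfies $\E\norm{\sum\Delta_j}^4\le81\,\E(\sum\norm{\Delta_j}^2)^2$. Hence $\E\norm{G_t}^4\lesssim(t+1)^2\bar\Lambda^2$, and
\[
\E\bigl[\norm{\widetilde{\mathcal H}\nu}^2\mid T=t\bigr]\lesssim R^2H^2(t+1)^2\bar\Lambda^2 .
\]
The three moment bounds now follow from $|\widehat Q|\le2RH$, $\E(T+1)=H$ and $\E(T+1)^2\le2H^2$.

It remains to identify the means. The law of the trajectory up to time $t$ has density $\prod_{u\le t}\pi_\theta(a_u\mid s_u)$ with respect to a finite measure that does not depend on $\theta$. Applied with slightly larger $\beta$ and $\beta_H$, the bounds above show that the first two derivatives of its logarithm are $O(t+1)$, uniformly near the admissible set. We may therefore differentiate $J=\sum_t\gamma^t\E R_t$ twice under the sum and the integral. Since $H\,\Prob(T=t)=\gamma^t$, the results are $\E\widetilde g$ and $\E\widetilde{\mathcal H}$.
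\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:policy}]
By~\eqref{eq:uw}, $\norm\omega_\infty\le\norm\omega_p$ and $\beta_H\ge1$, we have
\begin{equation}\label{eq:FZ}
F+Z\lesssim\Lambda(E).
\end{equation}
Now apply Proposition~\ref{prop:policy}. For $p=1$, its bound on $L_g$ is $F+Z$.
\end{proof}

\subsubsection{A test line and the lower bounds}\label{app:line}

\begin{lemma}[Moment comparison]\label{lem:mom}
Let $Y$ be a centered random variable with $\E Y^2\ge c_1>0$ and $\E Y^4\le C_1$. Then $\E|Y|\ge c_1^{3/2}C_1^{-1/2}$. Moreover, $\Prob(Y\ge c_0)\ge c_0$ and $\Prob(Y\le-c_0)\ge c_0$ for some $c_0=c_0(c_1,C_1)>0$.
\end{lemma}

\begin{proof}
H\"older's inequality gives $\E Y^2\le(\E|Y|)^{2/3}(\E Y^4)^{1/3}$. The positive and negative parts of $Y$ both have mean $\E|Y|/2$ and second moment at most $\sqrt{C_1}$. Apply the Paley--Zygmund inequality to each.
\end{proof}

\noindent\textbf{The test line}: We work in the setting of Theorem~\ref{th:lower}, where $\rho=\beta$. The vector $\omega$ is the sum of the three nonnegative vectors $(\beta M)^{K-1}M_\circ\1$. Choose $\circ$ such that $\widetilde\omega:=(\beta M)^{K-1}M_\circ\1$ satisfies $\norm{\widetilde\omega}_p\ge\norm\omega_p/3$.

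Features $2,\dots,d$ equal one at every node. The first feature takes values in $[0,1]$ and serves as a memory, which can encode any countable set of histories. If $p=1$, the global decisions are $\pm1$, we take $\eta\equiv0$, and we put $\mathcal I:=\{0\}$. If $p=2$, there is one global decision, the local decisions are $\pm1$, we take $\eta\equiv1$, and we put $\mathcal I:=\{1,\dots,n\}$.

Let $e:=d^{-1/2}(1,\dots,1)^\top\in\R^d$. Define $\theta(\xi)$ as follows.
\begin{itemize}
\item The entries in columns $2,\dots,d$ of $W^{(1)}_\circ$ equal $\xi/\sqrt{d(d-1)}$. We call them the \emph{free} entries.
\item For $k\ge2$, all three blocks of $W^{(k)}$ equal $\beta ee^\top$.
\item In the head with two decisions, the row of the decision $+1$ is $\beta_He^\top$.
\item All other parameters vanish.
\end{itemize}
This line has unit speed and is admissible for $|\xi|\le\beta$. If $\beta=dW_\Theta$ and $\beta_H=\sqrt d\,W_\Theta$, it lies in the cube for small $\xi$. The policy ignores the memory, so the decisions $a_i$ with $i\in\mathcal I$ are independent over $i$ and over time.

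At $\xi=0$ all pre-activations vanish, and $\tanh'(0)=1$. Hence
\begin{equation}\label{eq:line}
\frac{d}{d\xi}\Big|_{\xi=0}x_i^{(K)}=\sqrt{d-1}\;\widetilde\omega_i\,e .
\end{equation}
Let $y(\xi)\in\R^{\mathcal I}$ collect the logits of the decision $+1$, and put $\lambda:=y'(0)$. Then
\[
\norm\lambda^2=\beta_H^2(d-1)\norm{\widetilde\omega}_p^2\asymp\Lambda(E).
\]
The function $y$ is odd, so $y(0)=y''(0)=0$. Moreover, $\log\pi_{\theta(\xi)}=\sum_{i\in\mathcal I}\bigl(a_iy_i/2-\log(2\cosh(y_i/2))\bigr)$. With $\zeta:=\sum_{i\in\mathcal I}\lambda_ia_i/\norm\lambda$, we obtain at $\xi=0$
\begin{equation}\label{eq:loglik}
\frac{d}{d\xi}\log\pi_{\theta(\xi)}=\frac{\norm\lambda}2\,\zeta,\qquad \frac{d^2}{d\xi^2}\log\pi_{\theta(\xi)}=-\frac{\norm\lambda^2}4 .
\end{equation}
At this parameter the $a_i$ are uniform signs. Thus $\E\zeta^2=1$ and $\E\zeta^4\le3$, and Lemma~\ref{lem:mom} gives $\E|\zeta|\asymp1$. We write $\zeta_t$ for the value of $\zeta$ at time $t$, and $j(\xi):=J(\theta(\xi))$.

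\begin{proof}[Proof of Theorem~\ref{th:lower}]
The bounds on $V$ and $L_g$ follow from~\eqref{eq:loglik}. For $B_f$, choose $\circ$ with respect to $\norm\cdot_2$ and use~\eqref{eq:line}. For $B_g$, choose $\circ$ with respect to $\norm\cdot_1$, use the local heads, and take all $a_i=1$. The derivative of the logarithmic policy is then $\frac12\beta_H\sqrt{d-1}\,\norm{\widetilde\omega}_1$.

For $L_J$, let $U_t:=\zeta_0+\dots+\zeta_t$. The memory stores the time and the running sum, and the reward is
\begin{equation}\label{eq:well}
R_t:=\frac R4\bigl(3-\sgn(U_t^2-t-1)\bigr)\in[R/2,R].
\end{equation}
By~\eqref{eq:loglik} and $\E U_t^2=t+1$,
\[
j''(0)=\frac{\norm\lambda^2}4\sum_t\gamma^t\,\E\bigl[R_t(U_t^2-t-1)\bigr]=-\frac{R\norm\lambda^2}{16}\sum_t\gamma^t\,\E|U_t^2-t-1| .
\]
Here $U_t$ is a Rademacher sum whose coefficients $c_l$ satisfy $c_l^2\le1$ and $\sum c_l^2=t+1$. Therefore
\[
\operatorname{Var}(U_t^2)=2\Bigl((t+1)^2-\sum_lc_l^4\Bigr)\ge2t(t+1).
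\]
Khintchine's inequality gives $\E U_t^8\lesssim(t+1)^4$. By Lemma~\ref{lem:mom}, $\E|U_t^2-t-1|\asymp t+1$ for $t\ge1$. Since $\gamma\ge\frac12$, we conclude that
\begin{equation}\label{eq:curv}
-j''(0)\asymp RH^2\Lambda(E).
\end{equation}

For $L_f$ we use a different line. Fix $k$, and let all features equal one. All entries of the first row of $W^{(1)}$ equal $\xi/\sqrt{3d}$. In later layers all blocks equal $\beta e_1e_1^\top$, where $e_1,e_2$ are standard basis vectors. The exception is layer $k+1$, if $k<K$, whose blocks equal $\beta e_1(e_1-e_2)^\top/\sqrt2$. Finally $b^{(k)}=e_1+e_2$, and all other encoder parameters vanish.

At $\xi=0$ the first two channels of layer $k$ are equal, so the pre-activations of all other layers vanish. The first channel of $z^{(k)}$ has derivative $\sqrt{d/3}\,\omega^{(k)}$. Since $\tanh''(0)=0$, only layer $k$ contributes to the second derivative. In the first channel of $x^{(K)}$, that derivative equals $\frac d3\tanh''(1)\,\chi^{(k)}$, multiplied by $2^{-1/2}$ if $k<K$. Hence $L_f\gtrsim d\norm{\chi^{(k)}}_2$. Finally, $\chi^{(K)}=\omega^2$.
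\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:spectral}]
Under (S) we have $\norm{\mathcal Mx}_2=\norm{A(E)x}_2\le\bar a\norm x_2$. By~\eqref{eq:rec},
\[
\norm{u^{(k)}}_2^2\le\bar a^2nS_k(q),\qquad
\norm w_2\le2\bar a^2n\sum_{k=1}^Kq^{(K-k)/2}S_k(q)\lesssim n\,\Gamma_K(q).
\]
Insert these bounds into~\eqref{eq:enc} and Proposition~\ref{prop:policy}, and use $\norm\cdot_1\le\sqrt n\,\norm\cdot_2$ and $S_K(q)\lesssim\Gamma_K(q)$. This proves the upper bounds and shows that $\bar\Lambda\lesssim n^{2/p}d\,\Gamma_K(q)$.

For the lower bounds, let $n,d\ge2$ and $\gamma\ge\frac12$. Take the undirected star with edge weights $(n-1)^{-1/2}$. Then $\norm E=1$, so we may take $\bar a^2=3$ and $q=3\beta^2$. Let $\phi$ equal $\sqrt{n-1}$ at the center and $1$ at the leaves. We have $M\1\ge\phi$ and $M\phi=3\phi$. Condition (B) with bound $\beta/\sqrt3$ implies (S), and the corresponding walk vector satisfies $\omega\ge q^{(K-1)/2}\phi$. Thus
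\[
\norm\omega_2^2\ge\norm\omega_4^2\ge(n-1)q^{K-1},\qquad \norm\omega_1^2\ge(n-1)^2q^{K-1}.
\]
For $q>1$, Theorem~\ref{th:lower} now gives the claim. For $q<1$, give the first $K-1$ layers zero weights and unit biases, and use the construction for depth one in the last layer. Its constant inputs are then $\tanh(1)$ instead of $1$, which changes only universal factors.
\end{proof}

\subsection{Proofs for Subsection~\ref{sub:alg}}

\subsubsection{Upper bounds}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
By Proposition~\ref{prop:policy} and~\eqref{eq:FZ}, we can choose $C$ such that $\E\norm{\widetilde{\mathcal H}\nu}^2\le L^2$ for all unit vectors $\nu$. In particular $L_J\le L$. Put $D_k:=\theta_{k+1}-\theta_k$ and $e_k:=\bar g_k-\nabla J(\theta_k)$.

The projection gives $\bar g_k-2LD_k\in N_\Theta(\theta_{k+1})$, and hence $\langle\bar g_k,D_k\rangle\ge2L\norm{D_k}^2$. It follows that
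\begin{align*}
\Psi(\theta_{k+1})&\le\bigl(3L\norm{D_k}+\norm{e_k}\bigr)^2\le18L^2\norm{D_k}^2+2\norm{e_k}^2,\\
J(\theta_{k+1})-J(\theta_k)&\ge\langle\bar g_k-e_k,D_k\rangle-\frac L2\norm{D_k}^2\ge L\norm{D_k}^2-\frac{\norm{e_k}^2}{2L}.
\end{align*}
Let $\mathsf D$ and $\mathsf E$ be the averages over $k<N$ of $L^2\E\norm{D_k}^2$ and $\E\norm{e_k}^2$. Since $|J|\le RH$, summing the second inequality gives $\mathsf D\le2LRH/N+\mathsf E/2$. Consequently, whenever $\mathsf E\le\mathsf D+\kappa$,
\begin{equation}\label{eq:master}
\E\Psi(\theta_{\tau+1})\le18\mathsf D+2\mathsf E\le\frac{80LRH}N+22\kappa .
\end{equation}

For projected REINFORCE, Proposition~\ref{prop:policy} gives $\mathsf E\le\kappa$ with $\kappa\lesssim R^2H^4\Lambda/m$. Choosing $N\asymp R^2H^3\Lambda\eps^{-2}$ and $m\asymp HN$ proves (a).

For the variant, let $k_0$ be the largest multiple of $m$ with $k_0\le k$. The increments $e_{l+1}-e_l$ for $k_0\le l<k$ are conditionally centered. Hence
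\[
\E\norm{e_k}^2\le\kappa+\frac{L^2}m\sum_{l=k_0}^{k-1}\E\norm{D_l}^2,\qquad \kappa\lesssim\frac{R^2H^3\Lambda}{m^2}.
\]
Each $l$ occurs for at most $m$ values of $k$, so $\mathsf E\le\mathsf D+\kappa$ and~\eqref{eq:master} applies. Take $N$ as before and $m=\lceil\sqrt N\rceil$. The method then uses at most $2Nm+m^2\lesssim N^{3/2}$ rollouts, which proves (b).

Under (S), use the bound on $\bar\Lambda$ from the proof of Theorem~\ref{th:spectral} instead of~\eqref{eq:FZ}.
\end{proof}

\subsubsection{Lower bounds}

\begin{proof}[Proof of Theorem~\ref{th:complexity}(a)]
Write $\Lambda=\Lambda(E)\ge1$ and $\Sigma:=\sum_{k<N}\alpha_k$. We use three problems. The first forces $\Sigma$ to be large, and the other two force $m_k/\alpha_k$ to be large.

\medskip\noindent\textbf{Step 1: A flat objective.}
Let $l:=\lceil16RH\Sigma\rceil$. There is one global decision, and $\eta\equiv1$. In the initial state, one node has $2l$ decisions $c$, with labels $r_c=\pm1$ and $l$ labels of each sign. At all other nodes, and in all later states, only the dummy decision is available. The memory stores the chosen label, and every reward equals $Rr_c$. The bias $b^N$ ranges over $[-1,1]^{2l}$, all other parameters are fixed at zero, and $\theta_0=0$.

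Let $\pi:=\operatorname{softmax}(b^N)$ and $\bar r:=\sum_c\pi_cr_c$. Then
\[
\frac{\partial J}{\partial b^N_c}=RH\pi_c(r_c-\bar r),\qquad \pi_c\ge\frac{\exp(-2)}{2l}.
\]
The $b^N$-part of the score has $\ell^1$-norm at most $2$, and in~\eqref{eq:estimator} it vanishes unless $T=0$. Since $\Prob(T=0)=1/H$, the $b^N$-part of $\widehat g$ has expected $\ell^1$-norm at most $4RH$. The projection acts coordinatewise, so every iterate satisfies $\E\norm{b^N}_1\le4RH\Sigma\le l/4$.

With probability at least $\frac12$, at most $l/2$ coordinates therefore lie on the boundary. For one of the two labels we have $|r_c-\bar r|\ge1$, and at least $l/2$ coordinates with that label are interior. Thus $\E\Psi(\theta_k)\gtrsim R^2H^2/l$ for all $k\le N$, and the hypothesis gives $l\gtrsim R^2H^2\eps^{-2}$. If $\eps/(RH)$ is small enough, then $l\ge2$ and so $l\le32RH\Sigma$. We conclude that
\begin{equation}\label{eq:time}
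\Sigma\gtrsim RH\eps^{-2}.
\end{equation}

\medskip\noindent\textbf{Step 2: The iteration on the test line.}
We use the construction of Appendix~\ref{app:line}. For $0<\xi_*\le1$, let $\Theta$ be the rectangle with opposite corners $\theta(-\xi_*)$ and $\theta(\xi_*)$, and let $\theta_0=\theta(0)$. Only the free entries can move.

The logits depend on the free entries only through their row sums, and they are symmetric in the rows. On the test line, all free components of the score are therefore equal, and the same holds for $\nabla J$. Hence $\theta_k=\theta(\xi_k)$, with
\begin{equation}\label{eq:1d}
\xi_{k+1}=\Pi_{[-\xi_*,\xi_*]}\bigl(\xi_k+\alpha_k\bar Y_k\bigr).
\end{equation}
Here $\bar Y_k$ is the average of $m_k$ conditionally independent copies of
\[
Y=H\widehat Q\,g,\qquad g=\frac12\sum_{i\in\mathcal I}y_i'(\xi_k)(a_i-\E a_i),
\]
and $\E Y=j'(\xi_k)$. Moreover, $\Psi(\theta(\xi))=j'(\xi)^2$, unless $\xi$ is an endpoint at which $j'(\xi)$ points outward.

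By~\eqref{eq:logits} and~\eqref{eq:FZ}, we have $\norm{y'}\lesssim\sqrt\Lambda$ and $\norm{y''}\lesssim\Lambda$. Thus
\begin{equation}\label{eq:y}
\norm{y(\xi)}\lesssim\sqrt\Lambda\,|\xi|,\qquad \norm{y'(\xi)-\lambda}\lesssim\Lambda|\xi| .
\end{equation}
Put $v:=RH^2\sqrt\Lambda$. Suppose that all rewards lie in $[R/2,R]$ and that, for a small universal $c'>0$,
\begin{equation}\label{eq:small}
\xi_*\sqrt{H\Lambda}\le c',\qquad |j'|\le c'v\ \text{ on }[-\xi_*,\xi_*].
\end{equation}
By~\eqref{eq:y} and independence of the $a_i$, we then have $\E g^2\asymp\Lambda$ and $\E g^4\lesssim\Lambda^2$. Also $\widehat Q\le2RH$ and $\E[\widehat Q\mid S_T,A_T]\ge RH/2$. It follows that $\E Y^2\asymp v^2$ and $\E Y^4\lesssim v^4$, and then $\operatorname{Var}Y\asymp v^2$ by~\eqref{eq:small}.

The variable $\sqrt{m_k}\,(\bar Y_k-j'(\xi_k))/v$ therefore satisfies the hypotheses of Lemma~\ref{lem:mom} with universal constants. So there is a universal $c_0>0$ such that, conditionally on the past and for either sign,
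\begin{equation}\label{eq:anti}
\Prob\Bigl(\pm\bigl(\bar Y_k-j'(\xi_k)\bigr)\ge\frac{c_0v}{\sqrt{m_k}}\Bigr)\ge c_0 .
\end{equation}
Set $G:=2\eps/\sqrt{c_0}$. By decreasing the constant $c$ in the theorem, we can make $G/(RH)$ smaller than any given universal constant.

\medskip\noindent\textbf{Step 3: A maximum on the boundary.}
Take $R_t:=\frac34R+\kappa R\sgn\zeta_t$. By~\eqref{eq:loglik}, $j'(0)=\frac12\kappa RH\norm\lambda\,\E|\zeta|$. Choose $\kappa$ such that $j'(0)=2G$. Then $\kappa\asymp G/(RH\sqrt\Lambda)$, so $\kappa\le\frac14$. By continuity, we can choose $\xi_*$ so small that $G\le j'\le3G$ on $[-\xi_*,\xi_*]$ and~\eqref{eq:small} holds.

Let $I_1:=\{k:c_0v/\sqrt{m_k}>3G\}$. For $k\in I_1$, \eqref{eq:anti} gives $\bar Y_k<0$ with probability at least $c_0$. In that event $\xi_{k+1}<\xi_*$, and so $\Psi(\theta_{k+1})\ge G^2$. Hence $\eps^2\ge c_0G^2\,\Prob(\tau\in I_1)$, which means that $\Prob(\tau\in I_1)\le\frac14$.

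\medskip\noindent\textbf{Step 4: A sharp interior maximum.}
Take the reward~\eqref{eq:well}. Write $j(\xi)=\Phi(y(\xi))$, where $\Phi$ is the return as a function of the logits. The reward is invariant under a simultaneous change of all signs, so $\Phi$ is even and $\nabla\Phi(0)=0$.

Let $\ell$ be the log-likelihood of the decisions up to time $t$, differentiated along a unit vector in $\R^{\mathcal I}$. Then $\ell'$ is a sum of independent centered terms with $\E(\ell')^4\lesssim(t+1)^2$, and $|\ell''|,|\ell'''|\le t+1$. The second and third derivatives of $\E R_t$ in this direction are
\[
\E\bigl[R_t\bigl((\ell')^2+\ell''\bigr)\bigr]\qquad\text{and}\qquad \E\bigl[R_t\bigl((\ell')^3+3\ell'\ell''+\ell'''\bigr)\bigr].
\]
Summing over $t$ and polarizing, we get $\norm{\nabla^2\Phi}\lesssim RH^2$ and $\norm{\nabla^3\Phi}\lesssim RH^{5/2}$. Now $j''=\nabla^2\Phi(y)[y',y']+\langle\nabla\Phi(y),y''\rangle$, so~\eqref{eq:y} yields
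\[
|j''(\xi)-j''(0)|\lesssim RH^{5/2}\Lambda^{3/2}|\xi| .
\]

Put $\xi_*:=2G/|j''(0)|$. By~\eqref{eq:curv}, $\xi_*\asymp G/(RH^2\Lambda)$, and hence $\xi_*\sqrt{H\Lambda}\lesssim G/(RH)$ is small. Consequently $j''(\xi)/j''(0)\in[\frac12,\frac32]$ on $[-\xi_*,\xi_*]$. Since $j'(0)=0$, we obtain
\[
j'(\xi_*)\le-G,\qquad j'(-\xi_*)\ge G,\qquad |j'|\le3G\ \text{ on }[-\xi_*,\xi_*].
\]
Thus~\eqref{eq:small} holds, and $\Psi\ge G^2$ at both endpoints.

Let $I_2:=\{k:\alpha_kc_0v/\sqrt{m_k}\ge\xi_*\}$. For $k\in I_2$, apply~\eqref{eq:anti} with the sign of $\xi_k+\alpha_kj'(\xi_k)$, taking either sign if this is zero. By~\eqref{eq:1d}, $\xi_{k+1}$ is an endpoint with probability at least $c_0$. As in Step~3, $\Prob(\tau\in I_2)\le\frac14$.

\medskip\noindent\textbf{Step 5: Conclusion.}
Let $I$ be the set of $k<N$ outside $I_1\cup I_2$. Then $\Prob(\tau\in I)\ge\frac12$, so the condition on $\tau$ gives $\sum_{k\in I}\alpha_k\ge\Sigma/4$. For $k\in I$, we multiply the two lower bounds on $\sqrt{m_k}$, with $\xi_*$ as in Step~4:
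\[
m_k\ge\frac{c_0v}{3G}\cdot\frac{\alpha_kc_0v}{\xi_*}\gtrsim\alpha_k\,R^3H^6\Lambda^2\eps^{-2}.
\]
Summing over $I$ and using~\eqref{eq:time} gives $\sum_km_k\gtrsim R^4H^7\Lambda^2\eps^{-4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:complexity}(b)]
We use Le Cam's two-point method on the rectangle of Step~2. Define two MDPs, labeled $+$ and $-$. In each, the next state records a random sign with mean $\pm\kappa\sgn\zeta$, and the reward is $R$ times that sign. The objectives satisfy $J^-=-J^+$ on $\Theta$. Choose $\kappa\asymp\eps/(RH\sqrt{\Lambda(E)})$ such that $j'(0)=4\eps$ in the first MDP. For small $c$ we have $\kappa\le\frac12$.

For small $\xi_*$, the free components of $\nabla J^+$ are positive throughout $\Theta$ and have joint norm at least $2\eps$. No free entry can lie at both of its endpoints, so each contributes to at least one of $\Psi^+$ and $\Psi^-$. Thus $\Psi^++\Psi^-\ge4\eps^2$ on $\Theta$. Let $\mathrm{TV}$ be the total variation distance between the two laws of $\widehat\theta$. Then
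\[
2\eps^2\ge\E^+\Psi^+(\widehat\theta)+\E^-\Psi^-(\widehat\theta)\ge4\eps^2(1-\mathrm{TV}),
\]
so $\mathrm{TV}\ge\frac12$. Each transition contributes at most $\kappa\log\frac{1+\kappa}{1-\kappa}\le4\kappa^2$ to the relative entropy of the observations. The chain rule and Pinsker's inequality give $\mathrm{TV}^2\le2N\kappa^2$. Hence $N\ge1/(8\kappa^2)\gtrsim R^2H^2\Lambda(E)\eps^{-2}$.
\end{proof}

\end{document}
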